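# A Quadratic Gain Law for the States Attained by Neural Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

The states visited by a reinforcement learning agent often appear to form a low-dimensional set. Existing theory relates this dimension to the number of actions $d_a$, but only over short times and up to an error term. We ask what the dimension is in the long run. For contracting control-affine environments, we prove that its worst-case order is $d_a\kappa^2$, where $\kappa$ is the Lipschitz constant of the policy measured against the damping of the environment. The upper bound does not involve the state dimension. The square is unexpected, because classical volume contraction gives $d_a\kappa$ for smooth policies. We show that the classical bound fails for Lipschitz policies, by making a single rollout store the words of an error-correcting code in a linear environment. A two-layer GeLU policy reproduces this behaviour on a stable limit cycle, down to any prescribed resolution. We also find the sharp order of the dimension under every Schatten $p$-norm constraint on the first layer with $p\ge2$. Finally, for wide linearised policies we bound the dimension of all states attained at all times during training.

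## 1 Introduction

Reinforcement learning (RL) succeeds in control tasks with hundreds of state coordinates. One proposed explanation is the manifold hypothesis: the states that an agent encounters occupy a set of much smaller dimension. Since the agent generates these states itself, one can hope to derive the hypothesis from the dynamics and the policy.

Tiwari, Gottesman and Konidaris (2025) take this approach for control-affine environments and wide two-layer policies. Their theorem places the states attained within time $\delta$ of a fixed state near a manifold of dimension at most $2d_a+1$, up to an error $O(\delta^3)$. Their MuJoCo experiments, however, sample states from entire evaluation rollouts, to which a short-time expansion does not apply. This leaves a question open. *Does the number of actions limit the dimension of the states that a policy visits in the long run?*

The answer depends on a second quantity, the loop gain $\kappa$, which compares the sensitivity of the policy with the rate at which the environment forgets. For a continuously differentiable policy, the theorem of Douady and Oesterlé (1980) bounds the long-run dimension by $d_a\kappa$. That bound concerns infinitesimal scales, whereas any finite sample has a positive resolution. It also excludes policies that are only Lipschitz. One might expect both restrictions to be technical.

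We show that lifting either restriction changes the answer to $d_a\kappa^2$. Our main contribution is the lower bound. With a single action and gain $\kappa$, one rollout can fill a set whose dimension is of order $\kappa^2$ and is a fixed fraction of the state dimension. We complement this with a matching upper bound, whose constants depend neither on the state dimension nor on higher derivatives of the policy or the dynamics.

Two consequences follow for neural policies. First, the worst-case dimension is quadratic in the spectral norm of the first layer and linear in its Frobenius norm. Second, the wide linearised policies of Tiwari et al. obey a bound linear in $d_a$ that holds for all times and has no error term.

## 2 Background and Mathematical Preliminaries

We describe the environment, the notions of dimension, and the classical estimate that serves as our baseline. Vector norms are Euclidean and logarithms are natural. The closed ball of radius $\epsilon$ about $y$ is $\mathbb B(y,\epsilon)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

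### 2.1 Continuous-Time Reinforcement Learning

States $s\in\mathbb R^{d_s}$ evolve according to
$$\dot s=F(s,a)=g(s)+h(s)a,\qquad a\in\mathcal A,$$
where $g$ and $h=[h_1,\dots,h_{d_a}]$ are smooth and $\mathcal A\subset\mathbb R^{d_a}$ is a compact box. We consider environments that forget their initial state when the actions are held fixed (Lohmiller and Slotine, 1998).

**Assumption 1.** There are $\gamma,\beta>0$ such that, for all states $y,s$ and all $a\in\mathcal A$,
$$\langle F(y,a)-F(s,a),\,y-s\rangle\le-\gamma|y-s|^2,\qquad \|h(s)\|_{\rm op}\le\beta .$$

The assumption concerns the environment only. Under feedback the system may still be unstable or chaotic.

Let $s_*$ be the equilibrium for the action at the centre of $\mathcal A$, and put
$$R=\beta\operatorname{diam}(\mathcal A)/\gamma,\qquad \mathbb B=\mathbb B(s_*,R).$$
Every trajectory satisfies $\frac{d}{dt}|s-s_*|\le-\gamma(|s-s_*|-R/2)$, so it enters $\mathbb B$ and stays there. A *policy* is a Lipschitz map $\pi:\mathbb B\to\mathcal A$, and its rollout from $s_0$ is denoted by $s_t^\pi$.

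**Definition 1.** The states attained from time $T$ onwards, and the *long-run states*, are
$$\mathcal S^\pi_T=\{s^\pi_t:\ s_0\in\mathbb B,\ t\ge T\},\qquad \mathcal S^\pi_\infty=\bigcap_{T\geq 0}\mathcal S_T^\pi .$$
The *occupancy measure* of a rollout is the weak limit of $\frac1T\int_0^T\delta_{s_t^\pi}\,dt$, when it exists.

The set $\mathcal S_T^\pi$ is the time-$T$ image of $\mathbb B$ and is therefore compact. Every occupancy measure is supported in $\mathcal S_\infty^\pi$.

### 2.2 Dimension and Resolution

Let $N(E,\epsilon)$ be the least number of balls of radius $\epsilon$ that cover $E$. The upper box dimension is
$$\dim_BE=\limsup_{\epsilon\to0}\frac{\log N(E,\epsilon)}{\log(1/\epsilon)},$$
and it dominates the Hausdorff dimension $\dim_HE$. Estimators such as that of Facco et al. (2017) operate at the scale of nearest-neighbour distances, so we also study $N(E,\epsilon)$ at fixed $\epsilon$.

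Suppose a probability measure on $E$ gives mass at most $(\epsilon/\ell)^D$ to every ball of radius $\epsilon$. Then $N(E,\epsilon)\ge(\ell/\epsilon)^D$. If this holds for all $\epsilon>0$, then $\dim_HE\ge D$.

### 2.3 Vector Fields and Volume Contraction

Let a vector field be $C^1$ near a compact invariant set, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the symmetric part of its Jacobian. If $\lambda_1+\dots+\lambda_k+\theta\lambda_{k+1}<0$ on the set, where $0\le\theta\le1$, then the set has Hausdorff dimension at most $k+\theta$ (Douady and Oesterlé, 1980; Smith, 1986).

For an $L$-Lipschitz $C^1$ policy, the closed-loop Jacobian is $D_sF+hD\pi$. The second term has rank at most $d_a$ and norm at most $\beta L$. Hence $\lambda_1+\dots+\lambda_k\le-k\gamma+d_a\beta L$ for every $k$, and
$$\dim_H\mathcal S^\pi_\infty\le d_a\beta L/\gamma\qquad\text{for }\pi\in C^1. \tag{1}$$

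## 3 Model for Neural Policies

### 3.1 Gain and the First Layer

**Definition 2.** A policy with Lipschitz constant $L$ has *gain* $\kappa=\beta L/\gamma$. For a nonzero matrix $V$ with $d_s$ columns, the policy is *$V$-Lipschitz* if $|\pi(y)-\pi(s)|\le|V(y-s)|$ on $\mathbb B$.

A network of any depth is $V$-Lipschitz when $V$ is its first weight matrix multiplied by the Lipschitz constant of the rest of the network.

### 3.2 Two-Layer and Linearised Policies

A two-layer network of width $n$ with GeLU activation $\varphi$ is
$$f(s;W)=\frac1{\sqrt n}\sum_{k=1}^nC_k\,\varphi(W_k\cdot s),\qquad C_k\in\mathbb R^{d_a}.$$
Biases are obtained by appending a constant coordinate $1$ to the input.

In the model of Tiwari et al. (2025), the entries of the $C_k$ are uniform on $[-1,1]$ and $W_k^0\sim\mathrm{Normal}(0,I/d_s)$, all independently. Only $W$ is trained, through the linearisation
$$f^{\rm lin}(s;W)=f(s;W^0)+\frac1{\sqrt n}\sum_{k=1}^nC_k\,\varphi'(W_k^0\cdot s)\,(W_k-W_k^0)\cdot s. \tag{2}$$
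We write $\pi^W$ for $f^{\rm lin}(\cdot\,;W)$ clipped to $\mathcal A$.

## 4 Main Result: States Attained in the Long Run

**Theorem 1.**

*(i) Under Assumption 1, every policy of gain at most $\kappa$ satisfies $\dim_B\mathcal S_\infty^\pi\le d_a\kappa^2$. Moreover, for $0<\epsilon\le R$ and $T\ge\frac3\gamma\log\frac{4R}\epsilon$,*
$$N(\mathcal S_T^\pi,\epsilon)\le4\,(4R/\epsilon)^{6d_a\kappa^2}.$$

*Conversely, there are absolute constants $c,\kappa_0>0$ with the following property. For every $d_a\ge1$ and $\kappa\ge\kappa_0$, there is a linear environment satisfying Assumption 1, with $\beta=\gamma=1$ and $d_s\le d_a\kappa^2$, in which (ii) and (iii) hold.*

*(ii) Some policy of gain at most $\kappa$ has a rollout whose occupancy measure $\mu$ satisfies*
$$\mu(\mathbb B(y,\epsilon))\le(2\kappa\epsilon/R)^{c\,d_a\kappa^2} \tag{3}$$
*for all $y$ and all $\epsilon>0$. In particular, $\dim_H\mathcal S_\infty^\pi\ge c\,d_a\kappa^2$.*

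*(iii) For every $\epsilon_0>0$, some two-layer GeLU network with biases is a policy of gain at most $\kappa$ and has an exponentially stable limit cycle whose occupancy measure satisfies (3) for all $y$ and all $\epsilon\ge\epsilon_0$. With probability tending to one as $n\to\infty$, the same is true of the linearised network with biases, for some $W$.*

For every $\kappa\ge\kappa_0$ and $\epsilon\le R/(4\kappa^2)$, the largest possible value of $\log N(\mathcal S_\infty^\pi,\epsilon)$ is therefore
$$\Theta\big(d_a\kappa^2\log(R/\epsilon)\big),$$
both among Lipschitz policies and among two-layer GeLU policies.

In (ii), the closed loop satisfies the eigenvalue inequalities of Section 2.3 wherever its Jacobian exists, yet it violates (1) by a factor of order $\kappa$. In (iii), the bound (1) holds and the cycle has dimension one, but the quadratic exponent persists down to $\epsilon_0$. Both behaviours are optimal in some RL problem: take the reward $-\operatorname{dist}(s,\operatorname{supp}\mu)$ and a start state in $\operatorname{supp}\mu$.

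For $\kappa<1$ the closed loop contracts to a point. At $\kappa=1$ the dimension bound in (i) is attained by $\dot s=-s+a$ with $\pi$ the clipping map, since every point of $\mathcal A$ is then an equilibrium.

The square has a simple explanation. A damped environment can remember the last $\nu$ samples of an action signal, but changing one sample moves its state by only about $1/\nu$. Replaying an arbitrary signal therefore requires gain $\nu$. If any two stored signals differ in a fixed fraction of their samples, their states are about $1/\sqrt\nu$ apart, and gain $\sqrt\nu$ suffices. Error-correcting codes provide exponentially many such signals.

The lower bounds are proved in Appendices A and B, and the upper bound in Appendices C and D. The steps are as follows.

1. We nest a code at all scales. This gives a large Cantor set of waveforms whose differences have comparable maximum and root-mean-square size.
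2. We connect the waveforms by one trajectory and drive a linear environment with it. The action turns out to be a Lipschitz function of the resulting state.
3. We truncate the Cantor set, stabilise the resulting cycle, and approximate the policy by a network.
4. For the upper bound, we show that one noisy copy of the closed loop can be steered to any long-run state at small cost in relative entropy. There cannot be many well-separated targets with this property.

## 5 Examples and Consequences

### 5.1 A Toy Linear Environment

The environment in Theorem 1 is a bank of damped oscillators. Fix an integer $m\ge3$, put $\nu=m^2$, and let
$$\mathcal I=\{1,2,m\}\cup\{\nu+1,\dots,5\nu\}.$$
Set $b_k=6^{-1/2}$ for $k\in\{1,2,m\}$ and $b_k=(8\nu)^{-1/2}$ otherwise, so that $\sum b_k^2=1$. The dynamics are
$$\dot s_k=(-1+ik\Omega)s_k+b_ka,\qquad s_k\in\mathbb C^{d_a},\quad k\in\mathcal I,\quad a\in[-1,1]^{d_a}, \tag{4}$$
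where $\Omega$ will be of order $m^3$.

Written as $\dot s=As+Ba$ over the reals, this system has $\langle As,s\rangle=-|s|^2$ and $|Ba|=|a|$. Thus $\beta=\gamma=1$, $R=2\sqrt{d_a}$ and $d_s=2d_a(4\nu+3)\le9d_a\nu$.

Appendix B constructs a rollout with gain $O(m)$ whose closure has dimension at least $d_a\nu/17\ge d_s/153$. No function of $d_a$ alone can therefore bound the long-run dimension, even in stable linear environments.

### 5.2 The Norm of the First Layer

Let $v_1\ge v_2\ge\cdots$ be the singular values of $V$, padded with zeros, and put $\Sigma(x)=\int_0^xv_{\lceil u\rceil}^2\,du$. The ratio $\Sigma(x)/x^2$ decreases strictly from $\infty$ to $0$, so there is a unique $D(V)>0$ with
$$\gamma^2D(V)^2=d_a\beta^2\,\Sigma(D(V)). \tag{5}$$

**Theorem 2.** *Under Assumption 1, Theorem 1(i) holds for every $V$-Lipschitz policy with $D(V)$ in place of $d_a\kappa^2$. For $2\le p\le\infty$, the Schatten norm $\|V\|_p$ gives*
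$$D(V)\le\Big(\sqrt{d_a}\,\beta\|V\|_p/\gamma\Big)^{2p/(p+2)}. \tag{6}$$
*For every such $p$, the examples in Theorem 1(ii) have Hausdorff dimension at least $c$ times the right side of (6).*

The exponent in (6) is $2$ for the spectral norm and $1$ for the Frobenius norm. Spectral normalisation and weight decay therefore control the long-run dimension at different rates.

For example, take a two-layer network with a $1$-Lipschitz activation such as ReLU, clipped to $\mathcal A$. Put $p_k=n^{-1/2}|C_k||W_k|$ and $\mathsf P=\sum_kp_k$. By Cauchy–Schwarz, the network is $V$-Lipschitz for the matrix with rows $\sqrt{\mathsf Pp_k}\,W_k/|W_k|$. This matrix has $\|V\|_2=\mathsf P$, so $D(V)\le\sqrt{d_a}\,\beta\mathsf P/\gamma$ at every width.

### 5.3 Wide Linearised Policies During Training

**Theorem 3.** *Suppose that Assumption 1 holds, $d_a\le d_s$, $n\ge d_s^4$ and $\mathbb B\subset\mathbb B(0,b\sqrt{d_s})$. For $r>0$ and $0<\delta<1$, put*
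$$\kappa=\frac{C\beta(1+b)(1+r)}{\gamma\delta}.$$
*With probability at least $1-\delta$ over the initialisation, every $\pi^W$ with $|W-W^0|\le r$ has gain at most $\kappa$. On this event, for every training path $\tau\mapsto W^\tau$ of finite length in that ball and every $s_0\in\mathbb B$,*
$$\dim_B\big\{s_t^{\pi^{W^\tau}}:\ \text{all }t\ge0,\ \text{all }\tau\big\}\le d_a\kappa^2+2 .$$

The condition on $\mathbb B$ says that the state coordinates have root-mean-square size at most $b$. The theorem does not depend on the update rule, and it allows $d_s$ to grow with $n$, a regime that Tiwari et al. (2025) leave open. The proof is in Appendix E.

## 6 Discussion

The number of actions limits the long-run dimension once the gain is fixed, and the worst-case dependence on the gain is quadratic. For smooth policies, the linear dependence given by the Jacobian may become visible only at arbitrarily fine resolution.

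The upper bounds require contraction, which MuJoCo locomotion tasks do not satisfy, and we report no experiments. The constants in the upper and lower bounds do not match. Theorem 1(iii) gives no bound on the width or the weights, and it does not say that policy gradient training finds such a network. Whether networks of size polynomial in $\kappa$ can exhibit the quadratic law remains open. Related work is discussed in Appendix F.

# Appendix

## A Waveforms from Codes

We use the notation of Section 5.1 and write $d=d_a$. In Appendices A and B, the letter $\pi$ without a subscript is the number. For a $2\pi$-periodic function with values in $\mathbb C^d$, we write $\|\cdot\|_\infty$ for the maximum of its Euclidean norm and $\|\cdot\|_2$ for the root mean square.

**A code.** By Hoeffding's inequality, a Hamming ball of radius $\nu d/4$ contains at most a fraction $e^{-\nu d/8}$ of $\{0,1\}^{\nu d}$. Greedy selection (Gilbert, 1952) gives $q\ge e^{\nu d/8}$ words $z^{(0)},\dots,z^{(q-1)}$ at pairwise Hamming distance at least $\nu d/4$.

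**Interpolation.** For $z=(z_0,\dots,z_{\nu-1})\in(\mathbb R^d)^\nu$, define
$$P[z](\theta)=\sum_{j=0}^{\nu-1}z_j\,K\Big(\theta-\frac{2\pi j}\nu\Big),\qquad K(\theta)=\frac1\nu\sum_{|k|<\nu}\Big(1-\frac{|k|}\nu\Big)e^{ik\theta}.$$
The Fejér kernel $K$ is nonnegative, and these $\nu$ translates sum to one. Each coordinate of $P[z]$ is therefore bounded by the largest absolute entry of $z$.

For $|k|<\nu$, the $k$th Fourier coefficient of $P[z]$ is $(1-|k|/\nu)\tilde z_k$, where $\tilde z_k=\nu^{-1}\sum_jz_je^{-2\pi ijk/\nu}$. Pair the frequencies $k$ and $k-\nu$ and use $(1-t)^2+t^2\ge\frac12$. Parseval's identity gives
$$\|P[z]\|_2^2\ge|z|^2/(2\nu). \tag{7}$$

**Nesting.** Fix a depth $J\in\{1,2,\dots,\infty\}$. Let $G=\mathbb Z/q^J\mathbb Z$, or the $q$-adic integers if $J=\infty$. An element $\omega\in G$ has base-$q$ digits $\omega_0,\omega_1,\dots$, least significant first. Put $\varrho(\omega,\omega')=8^{-j}$, where $j$ is the first index at which the digits differ. This metric is invariant under translation. Define
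$$P_\omega=P\Big[\sum_{j<J}8^{-j}z^{(\omega_j)}\Big].$$
Each coordinate of $P_\omega$ is bounded by $8/7$, and
$$\tfrac14\sqrt d\,\varrho(\omega,\omega')\le\|P_\omega-P_{\omega'}\|_2\le\|P_\omega-P_{\omega'}\|_\infty\le\tfrac87\sqrt d\,\varrho(\omega,\omega'). \tag{8}$$
The upper bound is a geometric sum. For the lower bound, consider the difference of the two arguments of $P[\cdot]$. The first differing digit contributes norm at least $\frac12\sqrt{\nu d}\,\varrho$, and all later digits together contribute at most $\frac17\sqrt{\nu d}\,\varrho$. Now use (7) and $\frac5{14\sqrt2}>\frac14$.

**Connecting the waveforms.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-\frac12,\frac12)$ and equals one on $[-\frac14,\frac14]$. Put
$$Q_{\omega,\sigma}=\sum_{l\in\mathbb Z}\chi(\sigma-l)P_{\omega+l}.$$
At most one term of this sum is nonzero. For $x=(\omega,\sigma,\psi)\in G\times\mathbb R^2$ and $u=\theta+\psi$, define
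$$Y_x(\theta)=e^{2i\nu u}Q_{\omega,\sigma}(u)+e^{4i\nu u}Q_{\omega,\sigma-1/2}(u),$$
$$Z_x(\theta)=\big(e^{iu}+e^{i(2u+2\pi\sigma)}+e^{imu}\big)\mathbf 1+Y_x(\theta),$$
where $\mathbf 1=(1,\dots,1)\in\mathbb R^d$.

The two terms of $Y_x$ occupy the disjoint frequency bands $(\nu,3\nu)$ and $(3\nu,5\nu)$. For every $\sigma$, at least one of them has its cutoff equal to one. The three extra tones in $Z_x$ record $\psi$ and $\sigma$, which will allow the policy to be independent of time. All frequencies of $Z_x$ lie in $\mathcal I$, and each coordinate has modulus less than $6$.

The function $Z_x$ is unchanged under the identifications
$$(\omega,\sigma+1,\psi)\sim(\omega+1,\sigma,\psi),\qquad(\omega,\sigma,\psi+2\pi)\sim(\omega,\sigma,\psi).$$
Let $\mathcal X$ be the compact quotient. Given $x,x'\in\mathcal X$, choose any representatives with $|\sigma-\sigma'|\le\frac12$ and $|\psi-\psi'|\le\pi$, and put
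$$\Delta=\varrho(\omega,\omega')+|\sigma-\sigma'|+\min\{1,\nu|\psi-\psi'|\}.$$
For $Z=\sum_{k\in\mathcal I}\hat Z_ke^{ik\theta}$, write $\|Z\|_b^2=\sum_kb_k^2|\hat Z_k|^2$.

**Lemma 1.** *We have $\|Z_x-Z_{x'}\|_\infty\le C\sqrt d\,\Delta$, and the same bound holds for $Y$ and for $\partial_\sigma Z$. Conversely,*
$$\sqrt d\,\Delta\le Cm\,\|Z_x-Z_{x'}\|_b .$$

*Proof.* For the upper bounds, change one coordinate of $x$ at a time. For $\omega$, use (8) and the translation invariance of $\varrho$. For $\sigma$, use the bounds on $\chi'$ and $\chi''$. For $\psi$, note that each function is a trigonometric polynomial of degree at most $5\nu$ whose coordinates are bounded by $C$. By Bernstein's inequality, its derivative has coordinates bounded by $C\nu$.

For the converse, let $\xi=\|Z_x-Z_{x'}\|_b/\sqrt d$. We use $|e^{it}-1|\ge2|t|/\pi$ for $|t|\le\pi$. Frequency $1$ gives $|\psi-\psi'|\le C\xi$. Frequency $2$ gives $4|\sigma-\sigma'|-2|\psi-\psi'|\le C\xi$, and hence $|\sigma-\sigma'|\le C\xi$.

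If $m|\psi-\psi'|\le\pi$, frequency $m$ gives $m|\psi-\psi'|\le C\xi$, so $\nu|\psi-\psi'|\le Cm\xi$. Otherwise $1\le m|\psi-\psi'|\le Cm\xi$. In both cases,
$$|\sigma-\sigma'|+\min\{1,\nu|\psi-\psi'|\}\le Cm\xi. \tag{9}$$

Finally, let $x''=(\omega',\sigma,\psi)$. Apply (8) in a band whose cutoff equals one, and then use (9) and the upper bound for $Y$:
$$\tfrac14\sqrt d\,\varrho(\omega,\omega')\le\|Y_x-Y_{x''}\|_2\le\|Y_x-Y_{x'}\|_2+\|Y_{x'}-Y_{x''}\|_\infty\le\sqrt{8\nu d}\,\xi+Cm\sqrt d\,\xi .$$
Since $\sqrt\nu=m$, this gives $\varrho(\omega,\omega')\le Cm\xi$. ∎

## B Proof of the Lower Bounds

Let $M$ be a positive integer and set $\Omega=2\pi M$ in (4). Define a flow on $\mathcal X$, an action, and a state by
$$\Psi_t(\omega,\sigma,\psi)=(\omega,\ \sigma+t/M,\ \psi+\Omega t),$$
$$a(x)=\tfrac1{12}\operatorname{Re}Z_x(0),\qquad S(x)=\int_0^\infty e^{Ar}B\,a(\Psi_{-r}x)\,dr .$$
Then $a(x)\in[-\frac12,\frac12]^d$, the map $S$ is continuous, and $|S(x)|\le R/4$. The curve $t\mapsto S(\Psi_tx)$ solves (4) with action $a(\Psi_tx)$.

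**Lemma 2.** *There is an absolute constant $C_*\ge1$ such that, for a suitable $M=O(m^3)$ independent of $J$ and for all $x,x'\in\mathcal X$,*
$$\max\big\{|a(x)-a(x')|,\ \sqrt d\,\Delta\big\}\le C_*m\,|S(x)-S(x')| .$$

*Proof.* Let $\Upsilon_l(t)$ be the $l$th Fourier coefficient of $Z_{(\omega,\sigma+t,\psi)}-Z_{(\omega',\sigma'+t,\psi')}$. By Lemma 1, $|\Upsilon_l(t)|+|\Upsilon_l'(t)|\le C\sqrt d\,\Delta$ for all $t$. The definition of $S$ gives
$$S_k(x)-S_k(x')=\frac{b_k}{24}\sum_{l\in\mathcal I}\int_0^\infty e^{-r}\Big(e^{i(k-l)\Omega r}\,\Upsilon_l(-r/M)+e^{i(k+l)\Omega r}\,\overline{\Upsilon_l(-r/M)}\Big)dr .$$

Exactly one of these $2|\mathcal I|\le9\nu$ integrals has no oscillating factor, and it differs from $\Upsilon_k(0)$ by at most $C\sqrt d\,\Delta/M$. Each of the others oscillates with frequency at least $\Omega$. One integration by parts bounds it by $C\sqrt d\,\Delta/\Omega$.

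Since $\sum b_k^2=1$, we obtain
$$|S(x)-S(x')|\ge\frac1{24}\|Z_x-Z_{x'}\|_b-\frac{C\nu\sqrt d\,\Delta}M\ge\Big(\frac cm-\frac{Cm^2}M\Big)\sqrt d\,\Delta,$$
where the second step uses Lemma 1. Take $M$ to be a sufficiently large absolute multiple of $m^3$. The bound on the actions follows because $|a(x)-a(x')|\le C\sqrt d\,\Delta$. ∎

**Proof of Theorem 1(ii).** Put $\kappa_0=12C_*$ and $m=\lfloor\kappa/(4C_*)\rfloor$. Then $m\ge3$, $m\ge\kappa/(8C_*)$ and $d_s\le9dm^2\le d\kappa^2$.

By Lemma 2, the map $S$ is injective, and $S(x)\mapsto a(x)$ is $(\kappa/4)$-Lipschitz. Kirszbraun's theorem extends it to $\mathbb R^{d_s}$ with the same constant. Clip the extension to $[-\frac12,\frac12]^d$ and call it $\pi_0$. By uniqueness of solutions, the rollout of $\pi_0$ from $S(0,0,0)$ is $S(\Psi_t(0,0,0))$.

During the time interval $[jM,(j+1)M]$, this rollout traverses the points $S(j,\sigma,2\pi M^2\sigma)$ for $0\le\sigma\le1$. The nonnegative integers are equidistributed in $G$. The occupancy measure $\mu$ therefore exists and is the law of $S(\omega,\sigma,2\pi M^2\sigma)$, where $\omega\in G$ and $\sigma\in[0,1]$ are independent and uniform.

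Fix $\sigma$. By Lemma 2 and $R=2\sqrt d$, the values of $\omega$ mapped into $\mathbb B(y,\epsilon)$ form a set of $\varrho$-diameter at most $\kappa\epsilon/R$. If $8^{-J}\le\kappa\epsilon/R<1$, these values share their first $j=\lceil\log_8(R/(\kappa\epsilon))\rceil$ digits, so they have measure at most $q^{-j}$. Hence
$$\mu(\mathbb B(y,\epsilon))\le(\kappa\epsilon/R)^{D_0}\quad\text{whenever }\kappa\epsilon/R\ge8^{-J}, \tag{10}$$
where
$$D_0=\frac{\log q}{\log8}\ge\frac{\nu d}{17}\ge c\,d\kappa^2 .$$
Taking $J=\infty$ gives (10) for every $\epsilon>0$. Since $\mu$ is a probability measure, this implies (3). ∎

**Proof of Theorem 1(iii).** Choose a finite $J$ with $8^{-J}\le\kappa\epsilon_0/R$. The rollout $s_t$ constructed above is now periodic and smooth in $t$, and so is its action. By Lemma 2 its velocity never vanishes, and its image $\mathcal O$ is an embedded circle.

*Stabilising the cycle.* On a thin tubular neighbourhood of $\mathcal O$, the nearest-point projection $\Pi$ onto $\mathcal O$ is smooth and $2$-Lipschitz (Federer, 1959, Theorem 4.8, for the Lipschitz bound). There the map $\pi_1=\pi_0\circ\Pi$ is smooth and $(\kappa/2)$-Lipschitz, and it has the same periodic rollout.

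Along $\mathcal O$, the derivative $D\pi_1$ vanishes on normal vectors. The variational equation $\dot e=(A+BD\pi_1)e$ has $\dot s_t$ as a solution. Write a general solution as $e=\lambda(t)\dot s_t+e_\perp$ with $e_\perp\perp\dot s_t$. Then
$$\dot\lambda\,\dot s_t+\dot e_\perp=Ae_\perp,\qquad\text{so}\qquad\frac d{dt}|e_\perp|^2=-2|e_\perp|^2 .$$
All nontrivial Floquet multipliers thus lie strictly inside the unit circle.

Such a cycle persists under $C^1$-small perturbations of the vector field, because its return map is a local contraction. For a sufficiently small perturbation, the new cycle is exponentially stable and lies within $\epsilon_0$ of the old one at equal fractions of their periods. Its occupancy measure $\mu'$ then satisfies
$$\mu'(\mathbb B(y,\epsilon))\le\mu(\mathbb B(y,2\epsilon))\qquad\text{for }\epsilon\ge\epsilon_0 .$$
Together with (10), this gives (3).

*Passing to a network.* Extend $\pi_1$ by Kirszbraun's theorem, clip it to $[-\frac12,\frac12]^d$, and mollify. The result $\pi_2$ is smooth, is $(\kappa/2)$-Lipschitz, and takes values in $[-\frac12,\frac12]^d$. It can be made arbitrarily $C^1$-close to $\pi_1$ near $\mathcal O$.

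For a smooth nonpolynomial function $\phi$, the span of the functions $\phi(w\cdot s+w_0)$ is dense in $C^1(\mathbb B)$ (Pinkus, 1999, Theorem 4.1). Thus two-layer GeLU networks approximate $\pi_2$ in $C^1(\mathbb B)$. A sufficiently close network takes values in $\mathcal A$, is $\kappa$-Lipschitz on the convex set $\mathbb B$, and has the required cycle.

*Linearised networks.* Draw the initial weights as one infinite sequence. Varying the bias coordinates in (2) adds arbitrary linear combinations of the features $C_k\varphi'(W_k^0\cdot(s,1))$, $k\le n$. Almost surely, the pairs $(C_k,W_k^0)$ are dense in $[-1,1]^d\times\mathbb R^{d_s+1}$. By the same density theorem applied to $\varphi'$, these increasing spans approximate every compact subset of $C^1(\mathbb B;\mathbb R^d)$ uniformly.

The initial network $f(\cdot\,;W^0)$ is a normalised sum of independent centred terms. Its second moment in every Sobolev norm on $\mathbb B$ is therefore finite and independent of $n$. By compact Sobolev embedding, its laws are tight in $C^1$. Hence the $C^1$ distance from $\pi_2-f(\cdot\,;W^0)$ to the span of the first $n$ features tends to zero in probability. ∎

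## C Covering by a Change of Measure

**Lemma 3.** *Let $X$ be a locally Lipschitz vector field and $\Gamma$ a locally Lipschitz matrix field on $\mathbb R^{d_s}$. Suppose that, for some $\alpha,D>0$ and all $y,s$,*
$$\langle X(y)-X(s),y-s\rangle\le-\alpha|y-s|^2+|\Gamma(y)^{\top}(y-s)|^2,\qquad\|\Gamma(y)\|_F^2\le\alpha D. \tag{11}$$
*Fix a point $y_0$ and numbers $T\ge0$, $\rho>0$, $0<\eta<1$ and $H\ge2+\alpha T$. Put $u=\sqrt{H/\eta}$. Let $E$ be the set of endpoints $s_T$ of $C^1$ curves on $[0,T]$ that satisfy*
$$|s_0-y_0|\le\rho e^{\alpha T},\qquad|\dot s_t-X(s_t)|\le\alpha\rho/(2u).$$
*Then $\log N(E,2u\rho)\le(DH+\log2)/(1-\eta)$.*

*Proof.* Take $N$ such curves whose endpoints are pairwise more than $2u\rho$ apart. A maximal separated set is a net, so it suffices to bound $N$.

Put $\rho_t=\rho e^{\alpha(T-t)}$ and $\sigma_t=\rho_t/\sqrt D$. Choose a ball containing the tubes $\{y:|y-s_t|\le u\rho_t\}$ around all $N$ curves. Modify $X$ and $\Gamma$ outside this ball so that they are globally Lipschitz. Under a probability $\mathbb Q$, let $w$ be a Brownian motion and let $y_t$ solve
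$$dy_t=X(y_t)\,dt+\sigma_t\Gamma(y_t)\,dw_t$$
from $y_0$.

The balls $\mathbb B(s_T,u\rho)$ are disjoint. So for one of the curves, the event $\mathcal E=\{|y_T-s_T|\le u\rho\}$ has $\mathbb Q(\mathcal E)\le1/N$. Fix that curve and define
$$e_t=y_t-s_t,\qquad\varsigma=T\wedge\inf\{t:|e_t|\ge u\rho_t\},\qquad\xi_t=-\frac2{\sigma_t}\Gamma(y_t)^\top e_t\,\mathbf 1_{t\le\varsigma}.$$
The process $\xi$ is bounded. By Girsanov's theorem, there is a probability $\mathbb P$ under which $w_t-\int_0^t\xi_r\,dr$ is a Brownian motion, and
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\tfrac12\,\mathbb E_{\mathbb P}\int_0^\varsigma|\xi_t|^2\,dt .$$

Under $\mathbb P$ and before $\varsigma$, the process $y_t$ has the additional drift $-2\Gamma\Gamma^\top e_t$. By Itô's formula and (11), the drift of $U_t=|e_t|^2/\sigma_t^2$ is at most
$$2\alpha U_t+\frac{-2\alpha|e_t|^2-2|\Gamma^\top e_t|^2+|e_t|\,\alpha\rho/u}{\sigma_t^2}+\alpha D\ \le\ -\tfrac12|\xi_t|^2+\alpha D\frac\rho{\rho_t}+\alpha D .$$
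We have $U_0\le D$ and $\int_0^T\alpha\rho/\rho_t\,dt\le1$. The stopped stochastic integral has a bounded integrand. Taking expectations gives
$$\mathbb E_{\mathbb P}U_\varsigma+\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le D(2+\alpha T)\le DH .$$

Outside $\mathcal E$ the process has reached the boundary of the tube, so $U_\varsigma=u^2D$. Markov's inequality gives $\mathbb P(\mathcal E)\ge1-\eta$. The data processing inequality for the event $\mathcal E$ now yields
$$DH\ge\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\ge\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}-\log2\ge(1-\eta)\log N-\log2. \qquad∎$$

## D Proof of the Upper Bounds

**Proof of Theorem 2 and Theorem 1(i).** A $V$-Lipschitz policy is a $1$-Lipschitz function of $Vs$ on the compact convex set $V\mathbb B$. Composing with the projection onto $V\mathbb B$ extends it to a $V$-Lipschitz map from $\mathbb R^{d_s}$ to $\mathcal A$.

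Let $X(s)=F(s,\pi(s))$ and $e=y-s$. We have
$$X(y)-X(s)=F(y,\pi(s))-F(s,\pi(s))+h(y)\big(\pi(y)-\pi(s)\big).$$
By Assumption 1, for every $\lambda>0$,
$$\langle X(y)-X(s),e\rangle\le-\gamma|e|^2+\frac\lambda2|h(y)^\top e|^2+\frac1{2\lambda}|Ve|^2 .$$

Put $D=D(V)$, $v=v_{\lceil D\rceil}$ and $\lambda=\gamma D/(d_a\beta^2)$. By (5), $\Sigma(D)/\lambda=\gamma D$. Let $V_+$ be the square root of the positive part of $V^\top V-v^2I$. Then
$$|Ve|^2\le v^2|e|^2+|V_+e|^2,\qquad\|V_+\|_F^2=\Sigma(D)-v^2D .$$
Define
$$\alpha=\gamma-\frac{v^2}{2\lambda},\qquad\Gamma(y)=\Big[\sqrt{\lambda/2}\;h(y),\ \ V_+/\sqrt{2\lambda}\Big].$$
Since $v^2D\le\Sigma(D)$, we have $\alpha\ge\gamma/2$. Also,
$$\|\Gamma(y)\|_F^2\le\frac{\lambda d_a\beta^2}2+\frac{\Sigma(D)-v^2D}{2\lambda}=\alpha D .$$
So (11) holds.

Apply Lemma 3 with $y_0=s_*$, $\rho=Re^{-x}$ and $H=2+x$, where $x=\alpha T$. It gives
$$\log N\Big(\mathcal S_T^\pi,\ 2Re^{-x}\sqrt{(2+x)/\eta}\Big)\le\frac{D(2+x)+\log2}{1-\eta}. \tag{12}$$
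Letting $T\to\infty$ and then $\eta\to0$ proves $\dim_B\mathcal S_\infty^\pi\le D$.

For the bound at resolution $\epsilon\le R$, take $\eta=\frac12$ and $x=\frac43\log(4R/\epsilon)$. The radius in (12) is at most $4Re^{-3x/4}=\epsilon$. The right side is at most $6D\log(4R/\epsilon)+\log4$. The time $x/\alpha$ is at most $\frac3\gamma\log(4R/\epsilon)$, and the sets $\mathcal S_T^\pi$ decrease with $T$. This proves the covering bound.

Hölder's inequality gives $\Sigma(D)\le D^{1-2/p}\|V\|_p^2$, and substituting this in (5) proves (6). The case $V=(\gamma\kappa/\beta)I$, $p=\infty$ is Theorem 1(i).

Finally, the examples in Theorem 1(ii) are $V$-Lipschitz with $V=\kappa I$, and they have $d_s\le d_a\kappa^2$. The right side of (6) is then
$$\big(d_a\kappa^2d_s^{2/p}\big)^{p/(p+2)}\le d_a\kappa^2,$$
while their dimension is at least $c\,d_a\kappa^2$. ∎

## E Proof of Theorem 3

**Fourth moments.** The vectors $U_k=\sqrt{d_s}\,W_k^0$ are standard Gaussian. Define
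$$M_1^4=\sup_{|v|\le1}\frac1n\sum_k(U_k\cdot v)^4,\qquad M_2^4=\sup_{|e|\le1}\frac1n\sum_k(C_k\cdot e)^4 .$$
Bounding the deviation of the empirical fourth-moment tensor by its Frobenius norm gives
$$\mathbb EM_1^4\le3+\sqrt{\mathbb E|U_1|^8/n}\le3+\sqrt{105},$$
because $n\ge d_s^4$. In the same way, $\mathbb EM_2^4\le2$.

**The initial network.** Write $s=\sqrt{d_s}\,z$. The Lipschitz constant of $f(\cdot\,;W^0)$ on $\mathbb B$ is at most the supremum, over $|z|\le b$, $|v|\le1$ and $|e|\le1$, of
$$\frac1{\sqrt{nd_s}}\sum_k(C_k\cdot e)\,\varphi'(U_k\cdot z)\,(U_k\cdot v).$$
Condition on the $U_k$. Both $\varphi'$ and $\varphi''$ are bounded. By Hoeffding's inequality and Cauchy–Schwarz, this process has sub-Gaussian increments for the metric
$$Cd_s^{-1/2}\big(M_1|e-e'|+M_1|v-v'|+M_1^2|z-z'|\big).$$
The index set is a product of three balls of dimension at most $d_s$. Dudley's inequality (Vershynin, 2018, Theorem 8.1.3) bounds the expected supremum by $C\int_0^\infty\sqrt{\log N(\epsilon)}\,d\epsilon$, with covering numbers taken in this metric. This is at most $C(M_1+bM_1^2)$.

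**The trained part.** Put $\Delta_k=W_k-W_k^0$. The derivative of the sum in (2) in a unit direction $v$, paired with a unit vector $e$, is
$$\frac1{\sqrt n}\sum_k(C_k\cdot e)\big[\varphi'(U_k\cdot z)\,(\Delta_k\cdot v)+\varphi''(U_k\cdot z)\,(U_k\cdot v)\,(\Delta_k\cdot z)\big].$$
By Cauchy–Schwarz, this is at most $Cr(M_2+bM_1M_2)$.

The largest Lipschitz constant over $|W-W^0|\le r$ thus has expectation at most $C(1+b)(1+r)$. Clipping does not increase it, so Markov's inequality proves the claim about the gain.

**All times and all training steps.** Appendix D, with $V=(\gamma\kappa/\beta)I$, gives (11) for each policy on the training path, with common values of $\alpha$ and $D\le d_a\kappa^2$. Fix $\eta\in(0,1)$, let $T$ be large, and put $\rho=Re^{-\alpha T}$, $H=2+\alpha T$ and $u=\sqrt{H/\eta}$. The implied constants below do not depend on $T$.

The map $W\mapsto\pi^W$ is Lipschitz for the supremum norm on $\mathbb B$. We can therefore divide the path into $O(u/\rho)$ pieces such that, on each piece, every closed-loop field is within $\alpha\rho/(2u)$ on $\mathbb B$ of one representative $X$.

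Fix a piece. For states attained at times $t\ge T$, apply Lemma 3 with $y_0=s_*$ to the preceding $T$ units of time. For earlier states, take a grid of mesh $\rho$ in $[0,T]$. At each grid time $t$, apply Lemma 3 with horizon $t$, with $y_0=s_0$, and with the same $H$ and $\rho$. Speeds are bounded on $\mathbb B$, so intermediate times add only $O(\rho)$ to the covering radius.

In total, the attained states are covered by
$$O(uT\rho^{-2})\exp\frac{DH+\log2}{1-\eta}$$
balls of radius $O(u\rho)$. Letting $T\to\infty$ and then $\eta\to0$ gives box dimension at most $D+2$. ∎

## F Related Work

The setting, the policy class and the proposal that $d_a$ governs the dimension of attained states come from Tiwari et al. (2025). Tiwari, Kotwal and Konidaris (2026) study how states evolve with gradient time for linearised actors and critics. Todorov and Sabatelli (2026) study low-dimensional bottlenecks in the learned representation. For recurrent networks, Fadera (2025) bounds attractor dimension by the dimension of the input sequences, and Jeon and Kim (2026) bound it by the rank of the whole closed-loop matrix. Here the environment has full rank and only the actuation is low-dimensional.

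The closest quantitative result is the volume contraction bound (1), which Hunt (1996) extended to box dimension. Zelik (2022) surveys this method, its need for differentiability, and the usual lower bounds from unstable manifolds and homoclinic bifurcations. Those lower bounds take place in smooth systems and cannot exceed (1). It is known that derivatives can fail to control the entropy of piecewise affine maps (Kruglikov and Rypdal, 2006). We know of no earlier example of the quadratic gap in Theorem 1, nor of an earlier use of codes to bound attractor dimension from below.

Obtaining upper bounds from inequalities for differences of trajectories is an established idea. It underlies the squeezing method described by Zelik (2022), and arXiv:2612.25671 uses it to bound entropy without linearisation. Lemma 3 is an estimate of this kind, arranged to allow state-dependent actuation and to give constants independent of $d_s$. Its ingredients are the stochastic contraction calculation of Pham et al. (2009), Girsanov coupling as used by Hairer (2002), and the argument behind Fano's inequality.
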